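# Tuning Idealized Fresh-CSMA: Asymptotically Optimal Age of Information in Large Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fresh-CSMA is a distributed protocol for minimizing weighted Age of Information (AoI). Its known guarantee, a factor of two, requires its parameter $\alpha$ to be so large that the protocol copies the max-weight policy. We ask whether it does better by not copying. We consider $N$ sources whose weights $w_i$ and channel reliabilities $q_i$ may all be distinct. We assume that the network is balanced: the $q_i$ are bounded below, and no $\sqrt{w_i/q_i}$ exceeds a constant multiple of the average. Let $\kappa=(\sum_i\sqrt{w_i/q_i})^2\ln\alpha$. For $\kappa=o(N)$, we prove that idealized Fresh-CSMA is asymptotically optimal among all centralized policies if and only if $\kappa\to\infty$. In this range it disagrees with max-weight in almost every slot. We also give networks and initial ages for which max-weight stays 8% above optimal, as does Fresh-CSMA with $\kappa\gg N\ln N$ over polynomial horizons. Finally, we show that the version with discrete timers deadlocks almost surely for every fixed choice of parameters. Nevertheless, with suitable parameters and ages counted in frames, it asymptotically attains the optimal cost over polynomial horizons of at least $N^2$ frames, using polylogarithmic backoff.

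## I. Introduction

A remote monitor or controller depends on the latest update it has received from each source. Age of Information (AoI) [2] records how old that update is. When many sources share a wireless channel, the medium access rule determines how their ages evolve.

Centralized scheduling for weighted AoI has been studied extensively. In [3], the authors derive a universal lower bound and analyze randomized, max-weight and Whittle index policies. Max-weight is within a factor of two of optimal [4]. For reliable channels, the closely related data broadcast problem has an offline approximation scheme [5].

Proving that a simple rule is asymptotically optimal is harder, because the ages may oscillate collectively. The classical restless bandit theorem excludes this by assumption [6]. In [7], the authors prove asymptotic optimality of the Whittle policy for finitely many source classes under a recurrence assumption. In [8], that assumption is removed for two classes, under a condition on the fraction of sources scheduled per slot. In [9], fluid limits are used to attain the lower bound with broadcast thresholds, again for finitely many classes.

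Among distributed schemes, ALOHA with an age threshold is analyzed in [10], [11]. In [12], the authors give a variant that organizes identical sources into a round robin. In [13], age-threshold Carrier Sense Multiple Access (CSMA) is analyzed through a mean-field approximation.

The closest work to ours is that of Tripathi, Jones and Modiano [1]. Building on Fast-CSMA [14], they propose Fresh-CSMA, in which source $i$ draws an exponential backoff timer of rate $\alpha^{w_iA_i^2}$, where $A_i$ is its age. For reliable channels and integer weights, they show that a large $\alpha$ reproduces each max-weight decision with high probability. They prove a factor of two guarantee when $\alpha$ exceeds a threshold that is at least $N(N-1)$. The randomness of the timers is thus treated as an error to be suppressed.

We ask whether this randomness is useful: **can Fresh-CSMA outperform the policy it was designed to imitate?** It can. In balanced networks with weights of order one, the idealized protocol is asymptotically optimal whenever
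$$N^{-2}\ll\alpha-1\ll N^{-1},$$
whereas max-weight can remain in a suboptimal cycle. Our bound holds for finite $N$ and needs no source classes, mean-field approximation or attractor assumption.

The proof compares the entropy of the schedule read forwards and backwards in time. It was suggested by the relation between entropy and contraction in random dynamical systems [15]. We also add a small cross term to a Lyapunov function, a device borrowed from hypocoercivity [16]. A related desynchronization result, for a homogeneous age-structured equation, is proved by different means in [17].

Section II describes the model. In Section III we prove asymptotic optimality and show what fails when $\alpha$ is too small or too large. In Section IV we study discrete timers, including collisions and backoff overhead.

## II. System Model

There are $N\ge2$ sources and one base station. Time is slotted, and sources generate updates at will. If source $i$ transmits alone, its update is delivered with probability $q_i$, independently of the past, and the source learns the outcome. Simultaneous transmissions are lost. The model of [1] has $q_i=1$. The ages evolve as
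$$A_i(t+1)=\begin{cases}1,&\text{if source } i \text{ delivers in slot }t,\\ A_i(t)+1,&\text{otherwise.}\end{cases}$$

For real weights $w_i>0$, the cost over $T$ slots is
$$J_T=\frac1T\sum_{t=1}^T\mathbb E\sum_{i=1}^N w_iA_i(t).$$
Let $J^{opt}$ be the infimum of $\limsup_T J_T$ over all causal centralized policies. Define
$$S=\sum_i\sqrt{w_i/q_i},\qquad c_i=\frac{N\sqrt{w_i/q_i}}{S},$$
so that $\sum_i c_i=N$.

> **Assumption 1 (balance).** For a constant $K\ge1$, every source has $q_i\ge1/K$ and $c_i\le K$.
>
> **Assumption 2.** The initial ages are a permutation of $1,\dots,N$.

Assumption 1 allows unbounded weight ratios, such as the weights $w_i=\sqrt i$ simulated in [1]. Assumption 2 matters only for finite horizons. Throughout, $C$ denotes a positive constant that depends only on $K$ and may change from line to line.

## III. Distributed Scheduling with Small $\alpha$

We first recall the centralized benchmarks. By [3, Theorem 6], every causal policy has long-run cost at least $\frac12S^2+\frac12\sum_iw_i$. In particular,
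$$J^{opt}\ge J^{lb}\triangleq S^2/2 .$$
By max-weight we mean the policy that schedules a maximizer of $q_iw_iA_i^2(t)$, with a fixed rule for ties.

### A. Fresh-CSMA

In each slot, source $i$ draws an independent exponential timer $Z_i$ of rate $\lambda_i=\alpha^{q_iw_iA_i^2(t)}$, where $\alpha>1$. The source $I$ with the smallest timer is the *winner*. In the idealized protocol, the winner transmits alone and the backoff takes no time. For $q_i=1$ this is exactly Algorithm 2 of [1].

We normalize by setting
$$s_i=\frac{q_ic_i}{N},\qquad x_i=s_iA_i,\qquad \kappa=S^2\ln\alpha,\qquad\gamma=\frac\kappa N .$$
Then $\lambda_i=e^{\kappa x_i^2}$. Source $i$ wins with probability $r_i=\lambda_i/\Lambda$, where $\Lambda=\sum_j\lambda_j$.

To handle collisions later, we allow a small additional loss. Let $\chi\in\{0,1\}$ indicate that the winner delivers. For $\delta\in[0,1/2]$, call the process *$\delta$-lossy Fresh-CSMA* if only the winner can deliver, the conditional law of $(I,\chi)$ given the past depends only on the current ages, and under this law
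$$\mathbb P(I=i)=r_i,\qquad (1-\delta)q_ir_i\le\rho_i\triangleq\mathbb P(I=i,\chi=1)\le q_ir_i. \tag{1}$$
The idealized protocol has $\delta=0$.

> **Theorem 1.** Under Assumptions 1 and 2, for all $\kappa\ge2$ and $T\ge N^2$, $\delta$-lossy Fresh-CSMA satisfies
> $$\frac{J_T}{J^{lb}}\le1+C\sqrt\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{\ln\kappa}{\kappa}+\Big(\frac\kappa N\Big)^{1/4}+\delta. \tag{2}$$

*Proof.* Write $\langle f\rangle=\frac1T\sum_{t=1}^T\mathbb Ef(t)$. By (1), every nonnegative function $f$ of the ages and the winner satisfies
$$(1-\delta)\langle q_If\rangle\le\langle\chi f\rangle\le\langle q_If\rangle. \tag{3}$$
Define
$$\ell=\ln\frac\Lambda N,\qquad h=\sqrt{\ell/\kappa},\qquad X=\frac1N\sum_i\frac{x_i}{q_i},\qquad\sigma^2=\langle(x_I-1)^2\rangle .$$
The quantity $h$ is a soft maximum of the normalized ages. Note that $N^{-1/2}\le\gamma^{1/4}\le\varepsilon$.

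Lemma 1 identifies the excess cost with $\sigma^2$, and Lemma 2 shows that the winner's normalized age is close to $h$. Lemmas 3 and 4 then bound one quantity from above by drift and from below by entropy. Comparing the two bounds forces $\sigma^2$ to be small.

Part (c) of the first lemma is a form of the relation between AoI and inter-delivery variance in [3].

**Lemma 1.** Let $\kappa>0$ and $T\ge N^2$. Put $\nu=1/(8K^2)$ and $V=\sum_i(e^{\nu x_i}-1)$.

(a) In every slot, $h\ge h_0\triangleq1/(32K^3)$ and $X\le Kh$.

(b) $\mathbb EV(t)\le N$ for all $t$, and $\langle x_I^4\rangle+\langle h^4\rangle\le C$.

(c) Both $|\langle x_I\rangle-1|$ and $|J_T/J^{lb}-1-\sigma^2|$ are at most $C(\delta+1/N)$.

*Proof.* (a) Since $\sum_ic_i=N$ and $c_i\le K$, at least $N/(2K)$ sources have $c_i\ge1/2$. The ages are always distinct, so at least $N/(4K)$ of these sources have age at least $N/(4K)$. Each of them has $x_i\ge1/(8K^2)$. Jensen's inequality gives $h\ge\frac1N\sum_ix_i$, and both claims follow.

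(b) Let $W=\sum_ir_ie^{\nu x_i}$. The numbers $r_i$ and $e^{\nu x_i}$ are ordered alike, so Chebyshev's sum inequality gives
$$W\ge\frac1N\sum_ie^{\nu x_i}=1+V/N.$$
Using $e^{\nu s_i}-1\le2\nu K/N$ and $\rho_i\ge r_i/(2K)$, we obtain, at every age vector,
$$\mathbb E[V(t+1)-V(t)\mid A(t)]\le2\nu KW-\frac{W-1}{2K}=\frac{2-W}{4K}\le\frac{1-V/N}{4K}. \tag{4}$$
Since $x_i(1)\le K$, we have $V(1)\le N$. Induction gives $\mathbb EV(t)\le N$, and summing (4) gives $\langle e^{\nu x_I}\rangle=\langle W\rangle\le2+4K$.

By Jensen's inequality, $\ell=-\ln\sum_ir_ie^{-\kappa x_i^2}\le\kappa\sum_ir_ix_i^2$. Hence $\langle h^4\rangle\le\langle x_I^4\rangle\le C$.

(c) The one-slot increments of $\sum_ix_i/q_i$ and $\sum_ix_i^2/q_i$ are, respectively,
$$1-\frac{\chi x_I}{q_I}\qquad\text{and}\qquad\frac1N\sum_ic_i(2x_i+s_i)-\frac{\chi x_I(x_I+2s_I)}{q_I}.$$
Both sums lie between $0$ and $CV$, so their average increments have absolute value at most $CN/T\le C/N$. Moreover,
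$$\frac{J_T}{J^{lb}}=\frac2N\Big\langle\sum_ic_ix_i\Big\rangle. \tag{5}$$
By (3) and (b), it follows that $\langle x_I\rangle=1$ and $J_T/J^{lb}=\langle x_I^2\rangle$, each up to an error $C(\delta+1/N)$. Finally, $\langle x_I^2\rangle=\sigma^2+2\langle x_I\rangle-1$. ∎

Next we split each slot into aging and resetting. For a function $F$ of the age vector, let $F^-$ be its value at $A(t)-(1,\dots,1)$. Let $F'$ be its value after $A_I(t)$ is replaced by $0$ if $\chi=1$, with $F'=F$ if $\chi=0$. Then $F^-(t+1)=F'(t)$, so for $F\ge0$,
$$\langle F-F'\rangle\le\langle F-F^-\rangle+F^-(1)/T. \tag{6}$$

**Lemma 2.** Each of $\langle\ell-\ell^-\rangle$, $\langle\ell-\ell'\rangle$ and $\langle r_I\rangle$ is at most $C\gamma$. Also,
$$\langle(x_I-h)^2\rangle^{1/2}\le C\,\frac{\ln\kappa}\kappa .$$

*Proof.* Let $g=\sum_ir_iq_ic_ix_i$. Jensen's inequality gives $\Lambda^-/\Lambda\ge\sum_ir_ie^{-2\kappa s_ix_i}\ge e^{-2\gamma g}$. Also, $\Lambda'/\Lambda=1-\chi(r_I-1/\Lambda)$. Therefore
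$$0\le\ell-\ell^-\le2\gamma g,\qquad\ell-\ell'\ge\chi(r_I-1/\Lambda)\ge0. \tag{7}$$
Lemma 1(b) gives $\langle\ell-\ell^-\rangle\le C\gamma$. Since $\ell^-(1)\le\kappa K^2$, inequality (6) gives $\langle\ell-\ell'\rangle\le C\gamma$. As $\Lambda\ge N$, we get $\langle r_I\rangle\le2K\langle\chi r_I\rangle\le C\gamma$.

For the last claim, observe that
$$\kappa(x_I^2-h^2)=\ln(Nr_I),\qquad\langle Nr_I\rangle\le C\kappa,\qquad\langle1/(Nr_I)\rangle=1.$$
The function $\phi(z)=\ln^2(e+z)$ is increasing and concave for $z\geq 0$, and $\ln^2z\le\phi(z)+\phi(1/z)$. Hence $\langle\ln^2(Nr_I)\rangle\le C\ln^2\kappa$. Now use $|x_I-h|\le|x_I^2-h^2|/h_0$. ∎

Fix $\theta\in(0,1]$ and define
$$m=1+\theta X,\qquad R=\frac{\chi\,m\,r_I}{2\gamma h}.$$
By Lemma 1(a), $m\le Ch$. We use the moment bounds of Lemma 1(b) below without further comment.

**Lemma 3 (drift).** $\ \langle R\rangle\le\langle\chi c_Im\rangle-\theta\sigma^2+C\varepsilon$.

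*Proof.* By (7), $0\le h-h^-\le2g/(Nh)$. We also have
$$h-h^-=\frac{\ell-\ell^-}{2\kappa h}+\frac{(h-h^-)^2}{2h},\qquad h-h'\ge\frac{\ell-\ell'}{2\kappa h}.$$
Using (7) again gives
$$N(h-h^-)\le\frac gh+\frac{Cg^2}N,\qquad N(h-h')\ge\frac{\chi r_I}{2\gamma h}-\frac C\kappa. \tag{8}$$

Consider the Lyapunov function $F=Nmh$. Since $m-m^-=\theta/N$ and $m-m'=\theta\chi x_I/(Nq_I)$,
$$F-F^-\le Nm(h-h^-)+\theta h,\qquad F-F'=Nm(h-h')+\theta\,\frac{\chi x_Ih'}{q_I}.$$
Also $F^-(1)\le CN$. Substituting into (6) and applying (8), we get
$$\langle R\rangle+\theta\Big\langle\frac{\chi x_Ih'}{q_I}-h\Big\rangle\le\Big\langle\frac{mg}h\Big\rangle+C\varepsilon. \tag{9}$$

On the right side, Lemma 2, Cauchy–Schwarz and (3) give
$$\langle mg/h\rangle=\langle mq_Ic_Ix_I/h\rangle\le\langle\chi c_Im\rangle+C\varepsilon .$$

On the left side, (6) with $F=h$ gives $\langle h-h'\rangle\le C/N$. Since $0\le h-h'\le h$,
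$$\langle x_I(h-h')\rangle\le\langle x_I^2h\rangle^{1/2}\langle h-h'\rangle^{1/2}\le CN^{-1/2}.$$
Together with (3), this shows that the average multiplying $\theta$ in (9) is at least $\langle h(x_I-1)\rangle-C\varepsilon$. Finally, by Lemmas 1(c) and 2,
$$\langle h(x_I-1)\rangle=\sigma^2+\langle x_I-1\rangle+\langle(h-x_I)(x_I-1)\rangle\ge\sigma^2-C\varepsilon .$$
This proves the lemma. ∎

The next lemma uses the randomness of the timers. Choosing a winner adds entropy to the age vector, and forgetting the winner's previous age removes entropy. The two must balance over a long horizon. Since the previous age is fairly predictable, the winning probability cannot be too small on average.

**Lemma 4 (entropy).** There is $\varepsilon_0\in(0,1)$, depending only on $K$, such that if $\varepsilon\le\varepsilon_0$, then
$$\langle R\rangle\ge\langle\chi c_I(1+\ln m)\rangle-C\varepsilon .$$

*Proof.* Put $\eta=\gamma^{1/4}$ and $\Delta=\ln\kappa/(\kappa h_0)$. Choose $\varepsilon_0$ small enough that $\eta\le1/K$, $\gamma\le1/2$ and $2\Delta+K/N\le h_0$. We write $H$ for Shannon entropy in nats. Every variable whose entropy we take has finitely many values.

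**Step 1: A summary of the state with little entropy.** Let $\mu=m/(2\gamma h\Lambda)$. Up to an additive constant, $\ln\mu=\ln m-\frac12\ln\ell-\ell$.

In one slot, $\ln m$ changes by at most $(1+Kx_I)/N$, and $\ell$ changes by at most $(\ell-\ell')(t)+(\ell-\ell^-)(t+1)$. Since $\ell\ge h_0^2$, Lemma 2 gives
$$\sum_{t<T}\mathbb E|\ln\mu(t+1)-\ln\mu(t)|\le C\gamma T.$$
For real $a,a'$ we have $\int_0^1|\lfloor a+v\rfloor-\lfloor a'+v\rfloor|\,dv=|a-a'|$. Hence there is a deterministic $v\in[0,1)$ such that $Y(t)=\lfloor\eta^{-1}\ln\mu(t)+v\rfloor$ satisfies
$$\sum_{t<T}\mathbb E|Y(t+1)-Y(t)|\le C\gamma T/\eta .$$

For an integer random variable $D$, Gibbs' inequality against the distribution proportional to $\gamma^{|d|}$ gives $H(D)\le4\gamma+\mathbb E|D|\ln(1/\gamma)$. Since $Y(1)$ is deterministic,
$$H(Y(1),\dots,Y(T))\le CT\gamma^{3/4}\ln(1/\gamma)\le CT\eta^2. \tag{10}$$
The summary $Y$ determines the approximation $\hat\mu=e^{\eta(Y-v)}\in[e^{-\eta}\mu,\mu]$.

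**Step 2: Reading the schedule in both directions.** Fix a set $U$ of sources. Let $A_U(t)$ be their age vector, let $\rho_U=\sum_{i\in U}\rho_i$, and put $H_U=H(A_U(1),\dots,A_U(T+1))$.

The vector $A_U(t+1)$ reveals which source of $U$, if any, delivered in slot $t$. Apply the chain rule forwards and condition additionally on the past ages of all sources. This gives
$$\frac{H_U}T\ge\Big\langle-\sum_{i\in U}\rho_i\ln\rho_i-(1-\rho_U)\ln(1-\rho_U)\Big\rangle .$$
Since $\rho_i\le q_ir_i$ and $-(1-z)\ln(1-z)\ge z-z^2$,
$$\frac{H_U}T\ge\big\langle\chi\mathbf 1_{I\in U}\big(1-\ln(q_Ir_I)\big)\big\rangle-\langle\rho_U^2\rangle. \tag{11}$$

In the other direction, first reveal $Y(1),\dots,Y(T)$ and $A_U(T+1)$, whose entries are at most $N+T$. Then reveal $A_U(T),\dots,A_U(1)$ in that order. Given $A_U(t+1)$, the only unknown entry of $A_U(t)$ is the age of the source of $U$ that delivered, if there is one.

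Let $Q_i$ be any positive probability distribution on $\{1,2,\dots\}$ determined by $i$ and $Y(t)$. The chain rule, Gibbs' inequality and (10) give
$$\frac{H_U}T\le C\eta^2+\frac{|U|\ln(N+T)}T-\big\langle\chi\mathbf 1_{I\in U}\ln Q_I(A_I)\big\rangle. \tag{12}$$

**Step 3: Averaging over a sparse set.** Include each source $i$ in $U$ with probability $\eta c_i$, independently of the other sources and of the process. The mean of $|U|$ is $\eta N$. The mean of $\rho_U^2$ is at most $K^2\eta^2+K\eta\sum_ir_i^2$, and $\langle\sum_ir_i^2\rangle=\langle r_I\rangle\le C\gamma$.

Average (11) and (12) over $U$, compare them, and divide by $\eta$. Since $N\ln(N+T)/T\le CN^{-1/2}$ for $T\ge N^2$, we obtain
$$\Big\langle\chi c_I\Big(\ln\frac{q_Ir_I}{Q_I(A_I)}-1\Big)\Big\rangle\ge-C\varepsilon. \tag{13}$$

**Step 4: Choosing $Q_i$.** Set
$$u_i(a)=\frac{\hat\mu\,e^{\kappa s_i^2a^2}}{c_i},\qquad\Gamma_i=\sum_{a\ge1}u_i(a)e^{-u_i(a)},\qquad Q_i(a)=\frac{u_i(a)e^{-u_i(a)}}{\Gamma_i}.$$
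We bound $\Gamma_i$ by splitting the sum at $s_ia=y$, where $y=h-\Delta$. Note that $2y-s_i\ge h_0$.

Suppose first that $s_ia\ge y$. Then $u_i(a)-u_i(a-1)=u_i(a)(1-e^{-d})$ with $d\ge\kappa s_i(2y-s_i)$. We have $1/(1-e^{-d})\le1+1/d$ and
$$\sum_{a\ge1}\big(u_i(a)-u_i(a-1)\big)e^{-u_i(a)}\le\int_0^\infty e^{-u}\,du=1.$$
These terms therefore contribute at most $1+1/(\kappa s_i(2y-s_i))$ to $\Gamma_i$.

There are at most $h/s_i$ remaining terms. Since $\kappa(h^2-y^2)\ge\kappa\Delta h_0=\ln\kappa$, each is at most
$$\frac{m\,e^{\kappa(y^2-h^2)}}{2\kappa hc_i}\le\frac m{2\kappa^2hc_i}.$$
Adding the two parts gives
$$2\kappa s_ih\,\Gamma_i\le1+2\kappa s_ih+\frac{2\Delta+s_i}{h_0}+\frac{mh}{\kappa c_i}.$$
Using $\ln z\le z-1$, $c_i\le K$ and $s_i\le K/N$, we conclude that
$$\big\langle\chi c_I\ln(2\kappa s_Ih\,\Gamma_I)\big\rangle\le C\varepsilon. \tag{14}$$

At the actual age, $u_i(A_i)$ lies between $e^{-\eta}$ and $1$ times $mr_i/(2\gamma hc_i)$. Since $\gamma q_ic_i=\kappa s_i$,
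$$\ln\frac{q_ir_i}{Q_i(A_i)}\le\ln(2\kappa s_ih\,\Gamma_i)+\eta-\ln m+\frac{mr_i}{2\gamma hc_i}.$$
Substituting this into (13) and using (14) proves the lemma. ∎

We now finish the proof of Theorem 1. If $\varepsilon>\varepsilon_0$, then (2) follows from Lemma 1(b) and (c) by enlarging $C$. Otherwise, Lemmas 3 and 4 give
$$\theta\sigma^2\le\big\langle\chi c_I(m-1-\ln m)\big\rangle+C\varepsilon\le\frac{K\theta^2}2\langle X^2\rangle+C\varepsilon\le C(\theta^2+\varepsilon).$$
Taking $\theta=\sqrt\varepsilon$ yields $\sigma^2\le C\sqrt\varepsilon$, and Lemma 1(c) gives (2). ∎

This performance does not come from imitation. By Lemma 2, the expected fraction of slots in which the winner is the max-weight choice for the current ages is at most
$$\langle\max_ir_i\rangle\le\Big\langle\sum_ir_i^2\Big\rangle^{1/2}\le C\sqrt{\kappa/N}.$$
It tends to zero whenever $\kappa=o(N)$ and $\kappa\ge2$.

### B. The Range of $\alpha$

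The error in (2) vanishes for the idealized protocol when $1\ll\kappa\ll N$. We first show that the lower end of this range is exact.

> **Theorem 2.** Consider idealized Fresh-CSMA on a sequence of networks satisfying Assumption 1 with fixed $K$, where $N\to\infty$ and $\kappa=o(N)$. In each network, the time-average weighted AoI converges almost surely to a constant $J$ that does not depend on the initial ages. Moreover,
> $$J/J^{opt}\to1\quad\text{if and only if}\quad\kappa\to\infty .$$

*Proof.* From any state, successive deliveries by sources $1,\dots,N$ have positive probability and lead to the ages $(N,\dots,1)$. By (4) and Foster's criterion, the chain almost surely enters a unique positive recurrent class. The ergodic theorem gives the constant $J$. Under Assumption 2, the bound $\mathbb EV(t)\le N$ gives uniform integrability, so $J_T\to J$.

Sufficiency now follows from Theorem 1 and $J^{lb}\le J^{opt}\le J$. Applying Theorem 1 with $\kappa=N^{1/3}$ also shows that $J^{opt}/J^{lb}\to1$. For necessity, it is therefore enough to prove that, for all $\kappa>0$ and $T\ge N^2$,
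$$J_T/J^{lb}\ge1+C^{-1}e^{-C\kappa}-C/N. \tag{15}$$

We may assume $J_T/J^{lb}\le6/5$. By (5) and Markov's inequality,
$$\frac1N\Big\langle\sum_ic_i\mathbf 1_{x_i\le3/4}\Big\rangle\ge\frac15 .$$
By Lemma 1(b), there is a constant $L$, depending only on $K$, with $\langle\mathbf 1_{h>L}\rangle\le1/10$. When $h\le L$, we have $r_i\ge1/\Lambda\ge c_ie^{-\kappa L^2}/(KN)$. Therefore
$$\sigma^2\ge\frac1{16}\langle\mathbf 1_{x_I\le3/4}\rangle\ge\frac{e^{-\kappa L^2}}{160K}.$$
Lemma 1(c) now gives (15). ∎

At the upper end, the finite-horizon guarantee cannot be extended by more than a logarithmic factor, because max-weight itself can be trapped.

> **Theorem 3.** Fix $b\in(0,2)$ and $d\ge2$. Let $q_i=1$, $w_i=e^{bi/N}$ and $A_i(1)=N+1-i$, so that Assumptions 1 and 2 hold with $K=3$. As $N\to\infty$:
>
> (a) The long-run cost of max-weight, divided by $J^{opt}$, tends to $\frac b4\coth\frac b4>1$.
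>
> (b) If $\kappa/(N\ln N)\to\infty$ and $N^2\le T\le N^d$, idealized Fresh-CSMA has $\liminf J_T/J^{opt}\ge\frac b4\coth\frac b4$.

*Proof.* Consider the round robin $1,2,\dots,N,1,2,\dots$. When source $i$ is due, its age is $N$. The source $j$ due $k$ slots later, for $1\le k<N$, has age $N-k$ and weight at most $w_ie^{bk/N}$. Hence
$$w_jA_j^2\le w_iN^2e^{-(2-b)k/N}\le w_iA_i^2-(1-b/2)N,$$
where we used $w_i\ge1$ and $1-e^{-z}\ge z/2$ for $z\in[0,1]$.

Thus max-weight follows this round robin forever, at cost $\frac{N+1}2\sum_iw_i$. Riemann sums give
$$\frac{(N+1)\sum_iw_i}{S^2}\longrightarrow\frac{(e^b-1)/b}{4(e^{b/2}-1)^2/b^2}=\frac b4\coth\frac b4 .$$
Since $J^{opt}/J^{lb}\to1$, this proves (a).

Fresh-CSMA leaves the round robin within $T$ slots with probability at most $TN\alpha^{-(1-b/2)N}$. Since $S\le eN$, we have $N\ln\alpha\ge\kappa/(e^2N)$, so this probability tends to zero. As $T/N\to\infty$, part (b) follows. ∎

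As $b\to2$, the ratio approaches $\frac12\coth\frac12>1.08$. On these networks, from the same initial ages, Fresh-CSMA with $1\ll\kappa\ll N$ has ratio tending to one. For large $N$ it therefore strictly outperforms max-weight.

## IV. Near-Realistic Multiple Access Model

We now consider Algorithm 3 of [1], which has parameters $\beta>1$ and $B\in\mathbb Z^+$. Source $i$ waits for
$$D_i=\max\big(B+\lfloor\log_\beta Z_i\rfloor,\,0\big)$$
minislots. If the smallest $D_i$ is not unique, a collision wastes the frame. An update takes $M$ minislots, so a frame lasts $1+\min_iD_i/M$ time units. We count ages in frames, both in the timers and in $J_T$, and account for the backoff time separately.

### A. Collisions

Every collision increases all the ages and pushes the timers towards zero. This rules out any infinite-horizon guarantee. The mechanism resembles the classical instability of ALOHA [18], although here the number of sources is finite.

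> **Theorem 4.** For every network with $N\ge2$, all initial ages, and all fixed $\alpha>1$, $\beta>1$ and $B$, near-realistic Fresh-CSMA almost surely delivers only finitely many updates. Its long-run average AoI is infinite.

*Proof.* We have $D_i=0$ exactly when $Z_i<\beta^{1-B}$. Let $\omega=\min_iq_iw_i$. After $k-1$ consecutive frames without a delivery, every age is at least $k$. Sources 1 and 2 then both choose zero with probability at least $\zeta_k^2$, where
$$\zeta_k=1-\exp\big(-\beta^{1-B}\alpha^{\omega k^2}\big).$$
Each $\zeta_k$ is positive and $\sum_k(1-\zeta_k)<\infty$, so $\pi_0=\prod_{k\ge1}\zeta_k^2>0$.

From any state, the probability of no further delivery is at least $\pi_0$. By the strong Markov property, the probability of at least $n$ deliveries is at most $(1-\pi_0)^n$. ∎

The same proof applies if the ages include backoff time, since they are then only larger.

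### B. Finite Horizons and Backoff Overhead

Theorem 4 does not conflict with the finite simulations in [1], because the deadlock can take very long to occur. With a sufficiently large $B$, our guarantee carries over to a prescribed horizon.

> **Theorem 5.** Suppose Assumptions 1 and 2 hold, $\kappa\ge2$, $T\ge N^2$ and $1<\beta\le5/4$. Put $L=8K^2\ln(1+T^3)$, and suppose that
> $$(B-1)\ln\beta\ge\kappa L^2+\ln\frac N{\beta-1}.$$
> Then near-realistic Fresh-CSMA, with ages counted in frames, satisfies (2) with $\delta=2(\beta-1)$. With probability at least $1-Te^{-N}$, the backoff in each of the first $T$ frames is at most $B$ minislots.

*Proof.* A source with the unique smallest $D_i$ also has the smallest $Z_i$, so $\rho_i\le q_ir_i$. Conversely, source $i$ transmits alone if $Z_i\ge\beta^{-B}$ and $Z_j\ge\beta Z_i$ for all $j\ne i$. As in the two-source calculation of [1, Theorem 3], integration gives
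$$\rho_i\ge q_i\int_{\beta^{-B}}^\infty\lambda_ie^{-\beta\Lambda z}\,dz=\frac{q_ir_i}\beta\exp(-\beta^{1-B}\Lambda).$$
Call a state *safe* if $\beta^{1-B}\Lambda\le\beta-1$. In safe states, (1) holds with $\delta=2(\beta-1)$.

Define an auxiliary process that uses the discrete timers in safe states and the idealized rule elsewhere. It is $\delta$-lossy, so Theorem 1 and Lemma 1 apply to it. Couple it to the actual protocol until the first unsafe state.

By the choice of $B$, an unsafe state has $\max_ix_i>L$, and hence $V>T^3$. By Lemma 1(b) and a union bound, the processes separate within $T$ frames with probability at most $N/T^2$. The cost of any of these frames is at most
$$(N+T)\sum_iw_i\le2TKS^2/N.$$
Separation therefore adds at most $4K/T$ to $J_T/J^{lb}$, which is absorbed in (2).

Finally, the backoff is at most $B$ whenever $\min_iZ_i<1$. In each frame this fails with probability $e^{-\Lambda}\le e^{-N}$. ∎

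For example, fix $d\ge2$ and take $\kappa=\ln N$, $\beta=1+1/\ln N$ and $N^2\le T\le N^d$. Then $B=O(\ln^4N)$ suffices for $J_T\le(1+o(1))J^{opt}$.

When every backoff is at most $B$, measuring the ages in time units and weighting frames by their durations increases the cost by a factor of at most $(1+B/M)^2$. With the parameters above, this factor tends to one if $M\gg\ln^4N$.

## V. Conclusion

We showed that, in large balanced networks, idealized Fresh-CSMA attains the centralized optimum when $1\ll\kappa\ll N$. Its randomness prevents the suboptimal cycles that can trap max-weight. With discrete timers the protocol eventually deadlocks, but suitable parameters preserve the guarantee over polynomial horizons of at least $N^2$ frames.

The constants and exponents in (2) are not optimized, and the bound is not informative for small networks. The choice $\alpha=1+1/\sum_iw_i$ simulated in [1] has $\kappa$ of order $N$, which lies between the ranges settled by Theorems 2 and 3. Two questions remain open: whether the infinite-horizon cost is asymptotically optimal when $\kappa$ is of order $N$ or larger, and whether capping the timer rates removes the deadlock while preserving optimality.
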